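# Causally Minimal Petri Nets for MSO Specifications Exist but Are Uncomputable When Unbounded Nets Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $c$-partial-order is a partial order whose Hasse diagram is a union of at most $c$ paths. De Oliveira Oliveira showed how to synthesize a semantically minimal $p/t$-net from an MSO-definable set of $c$-partial-orders, when bounds on tokens and on repeated places are given. We determine what happens when minimality ranges over all $p/t$-nets, bounded or not.

1. **Uncomputability:** there is a fixed finite set of transitions such that, for every $c\ge4$, no algorithm synthesizes minimal nets under the causal semantics. Every function that does so computes a complete consistent extension of Peano arithmetic.
2. **Exact degree:** a minimal net always exists, and every such extension suffices to find one. Hence the lower bound cannot be proved by a reduction from the halting problem.
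3. **Exact threshold:** minimal nets are computable under the causal semantics for $c\le3$, and under the execution semantics for every $c$.

## 1 Introduction

Net synthesis turns a description of desired runs into a concurrent system. Most descriptions are not the exact behavior of any net, so one asks for a net that contains the desired runs and whose behavior is minimal under inclusion. De Oliveira Oliveira [7] solved this problem for specifications in monadic second order logic (MSO), and used it to correct faulty systems. His theorems concern $(b,r)$-bounded nets, in which places hold at most $b$ tokens and are repeated at most $r$ times. He noted that under the causal semantics a specification may have several minimal nets with different behaviors. We show that, once unbounded nets are admitted, choosing a minimal net becomes algorithmically impossible. We first describe the setting.

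**Nets and partial orders.** The events of a run are labeled by the transitions of the net, which form a finite set $T$. The *causal order* of a run records which events depend on tokens produced by which others. An *execution* is any extension of a causal order. We write $\mathcal P(N,c)$ for the set of causal orders of $N$ that are $c$-partial-orders. We write $\mathcal P(c,T,\varphi)$ for the set of finite $T$-labeled $c$-partial-orders satisfying an MSO sentence $\varphi$.

**Minimal nets.** A net $N$ *contains* a set $K$ if $K\subseteq\mathcal P(N,c)$. It is *$c$-minimal* for $K$ if, in addition, no net $N'$ over $T$ satisfies $K\subseteq\mathcal P(N',c)\subsetneq\mathcal P(N,c)$. This is the $c$-cau-minimality of [7], with the restriction to $(b,r)$-bounded nets removed from both $N$ and $N'$.

**PA degrees.** A set or function has *PA degree* if it computes a complete consistent extension of Peano arithmetic. Let $\Phi_\nu$ be the $\nu$-th partial computable function. We use three classical facts.

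- **(P1)** If $\delta:\mathbb N\to\mathbb N$ has finite range, and $\delta(\nu)\ne\Phi_\nu(\nu)$ whenever the latter is defined, then $\delta$ has PA degree [10]. No such $\delta$ is computable.
- **(P2)** A set of PA degree computes an infinite path through every infinite computable tree with computably bounded branching [11,15].
- **(P3)** Some set of PA degree does not compute the halting problem [11].

### 1.1 Uncomputability of Minimal Nets

**Theorem 1.1 (Lower Bound).** *There is a finite set $T$ with the following property. Let $c\ge4$, and let $\Psi$ map each MSO sentence $\varphi$ to a net that is $c$-minimal for $\mathcal P(c,T,\varphi)$. Then $\Psi$ has PA degree, and in particular is not computable. For all sufficiently large $c$, the same holds if nets are compared by their entire sets of causal orders.*

For other semantics, unbounded places are no obstacle. The theory of regions computes the least net language containing a regular language of firing sequences [2,4,5]. It also computes nets with the least set of executions containing a language of partial orders given by a term [3]. For the causal semantics, the algorithms of [6,7] assume given bounds.

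Earlier negative results concern decision problems. Examples are exact realizability of context-free languages [5], and equality of process languages for nets extended with control states [1]. Theorem 1.1 asks for no test of equality, and its specifications are recognized by finite automata.

The proof simulates a counter machine while allowing false zero tests, as in Jančar's undecidability proofs [9]. The new difficulty is that the synthesis function chooses the net. We must therefore control *every* net that contains the specification. We build nets $N_1,\dots,N_k$, each able to exclude one kind of correct computation. We then construct a specification that forces any net containing it to admit all their incorrect computations. A counting argument and Ramsey's theorem show that the synthesized nets must leave some kind of correct computation unexcluded. By returning a minimal net, $\Psi$ predicts that this kind does not occur.

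### 1.2 The Exact Degree and the Exact Threshold

Neither the degree nor the constant four in Theorem 1.1 can be improved.

**Theorem 1.2 (Degree).** *For all $c\ge1$, $T$ and $\varphi$, there is a $c$-minimal net for $\mathcal P(c,T,\varphi)$. Every set of PA degree computes such a net from $(c,T,\varphi)$.*

By (P3), some solution of the synthesis problem therefore does not compute the halting problem.

**Theorem 1.3 (Threshold).** *For $1\le c\le3$, a $c$-minimal net for $\mathcal P(c,T,\varphi)$ is computable from $(T,\varphi)$. If causal orders are replaced by executions, this holds for every $c\ge1$.*

The statement about executions is a routine application of regions in the manner of [3,4]. We include it to locate the boundary.

### 1.3 Safest Subsystems and Behavioral Repair

Two further problems of [7] start from a net $N$ and ask for a net $N'$ that is minimal for $\mathcal P(N,c)\cap\mathcal P(c,T,\varphi)$. A *semantically safest subsystem* must also satisfy $\mathcal P(N',c)\subseteq\mathcal P(N,c)$. A *behavioral repair* must instead satisfy $\mathcal P(N',c)\subseteq\mathcal P(c,T,\psi)$ for a second sentence $\psi$.

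**Corollary 1.4.** *For every $c\ge4$, both problems are uncomputable under the causal semantics when minimality ranges over all nets. This holds even for a fixed bounded input net with one place.*

Sections 2 to 5 give the constructions and state the auxiliary results, whose proofs are in the appendix. Section 6 proves the theorems.

## 2 Causal Orders as Colorings

A *place* is a triple $p=(p_0,p^+,p^-)$. Here $p_0$ is its initial number of tokens, and $p^+,p^-:T\to\mathbb N$ give the numbers of tokens put and taken. Let $\Delta_p=p^+-p^-$. We extend these functions additively to vectors in $\mathbb N^T$ and to sets of events. A transition *reads* $n$ tokens if it takes $n$ tokens and puts them back. A *net* is a finite multiset of places in which every transition has an input place and an output place.

A *process* [8] injectively matches the tokens consumed by a finite set of events with initial or produced tokens of the same place, without cyclic dependencies. Its causal order is the transitive closure of the relation from producers to consumers.

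By an *edge* of an order we always mean an edge of its Hasse diagram. A *prefix* is a downward closed set $D$ of events, and $S(D)$ denotes the set of minimal events outside $D$. The *slack* of $p$ at $D$ is
$$\mathrm{sl}_p(D)=p_0+\Delta_p(D)-p^-(S(D)).$$
An edge $(u,v)$ *jumps over* $D$ if $u\in D$ and $v\notin D\cup S(D)$.

Color the edges by places, treating repeated places as different colors. The coloring is *valid* if it satisfies the following *constraints* for all $p,u,v,D$:

- the number of edges of color $p$ leaving $u$ is at most $p^+(u)$;
- the number of edges of color $p$ entering $v$ is at most $p^-(v)$;
- the number of edges of color $p$ jumping over $D$ is at most $\mathrm{sl}_p(D)$.

These upper bounds are the *capacities* of $p$. Call $D$ *reduced* if each of its events is strictly below an event of $D\cup S(D)$.

**Lemma 2.1.** *An order is an execution of $N$ if and only if all slacks are nonnegative. It is a causal order of $N$ if and only if it has a valid coloring. It suffices to impose the third constraint at reduced prefixes.*

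The first assertion is classical (see [12]). The second is a cut form of the token flow descriptions of runs used in [6,12].

**Lemma 2.2.** *For a $c$-partial-order, the existence of a valid coloring is unaffected by truncating all capacities at $c$. It is also unaffected by keeping only $c$ places from a larger family whose truncated capacities coincide.*

## 3 Nets That Simulate a Counter Machine

Let $k=2^{1356}$; we make no attempt to optimize this constant. Throughout Sections 3 and 4, $c\ge4$ is fixed. Vectors are compared coordinatewise, and adding a number to a vector adds it to each coordinate.

**The machine.** Choose computable, pairwise disjoint sets $I_{\nu,R}$, for $\nu\ge0$ and $R\ge k$, where $I_{\nu,R}$ consists of $R$ perfect squares. Number the increasing $k$-tuples from each set lexicographically. Let $W\subseteq\mathbb N^k$ consist of tuple number $\Phi_\nu(\nu)$ from each $I_{\nu,R}$, whenever that value is defined and is the number of a tuple.

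The set $W$ is computably enumerable. Fix a deterministic counter machine $M$ whose counters include $x_1,\dots,x_k$. When started with $m$ in these counters and zero in the others, it halts exactly if $m\in W$, and it restores $m$ before halting. We view $M$ as a graph whose arcs, the *instructions*, are increments, decrements and zero tests. We may assume that it has no self-loops, and that every path from its initial state to its halting state has at least six instructions.

**The transitions.** Let $\mathcal C$ be a deterministic finite automaton whose paths from the initial state spell exactly the prefixes of the words
$$s_1t_1\;s_2t_2\cdots s_{n-1}t_{n-1}\;g_1g_2\cdots g_{16}\;s_nt_n .$$
Here $t_2\cdots t_{n-1}$ is a path of $M$ from its initial state to its halting state. The letters $t_1,g_1,\dots,g_{16}$ do not act on counters. For $j<n$, the letter $s_j$ records the pair $(t_j,t_{j+1})$. The last letters are $s_n=B$ and $t_n=A$. Each of $g_1,\dots,g_{16},B,A$ labels a single arc of $\mathcal C$. We call the letters $s_j$ *senders*.

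The *main transitions* are the arcs of $\mathcal C$, all regarded as distinct, together with $\kappa_1,\dots,\kappa_k$ and $J$. The *side transitions* are $y$ and $\rho$. Together they form $T$, which does not depend on $c$.

**The places.** For $a\in\mathbb N^k$ and $0\le i\le k$, the net $N_i^a$ has the following places.

1. *Control.* Every main transition reads a *lock* place with one token. There is a place for each state of $\mathcal C$, and the arcs of $\mathcal C$ move one token among them. A further place is marked exactly when the state is initial or lies between $g_1$ and $g_{16}$. Each $\kappa_j$ reads it. Two places sharing one token make $y$ and $\rho$ alternate, starting with $y$.

2. *Counters.* There is an initially empty place for each counter of $M$, on which increments and decrements act as usual. Zero tests do not act on these places. There are additional counters $x'_1,\dots,x'_k$. The transition $\kappa_j$ adds one token to each of $x_j,x'_j$, and $A$ takes $a_j$ tokens from each of them.

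3. *Window.* One place starts with two tokens, receives one from $\rho$, and loses one to each sender. Another starts with one token, receives one from each $t_j$, and loses one to $\rho$.

4. *Colors.* There are places $Q,X_1,\dots,X_k$, and a place $Q_\iota$ for each instruction $\iota$. Each starts with three tokens. The place $X_j$ *tracks* $x'_j$, meaning that it has copies of the arcs of that counter. If $\iota$ is a zero test, $Q_\iota$ tracks the tested counter. Put $f_j=Q_{t_j}$ for $2\le j<n$ and $f_n=Q$, so that consecutive $f_j$ differ. In addition:
   - $y$ and $\rho$ read one token from every color place;
   - $t_j$ reads one token from $f_j$, for $j\ge2$;
   - $s_j$ reads one token from its *left color* $f_j$ and one from its *right color* $f_{j+1}$;
   - as exceptions, $s_1$ has no left color, and the right color of $B$ is $X_i$ if $i\ge1$ and is absent if $i=0$;
   - each $\kappa_j$ reads two tokens from $Q$, and $A$ reads two tokens from each $X_j$.

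5. *Free places.* The places $F_1,F_2$ start with $c+4$ tokens each. Every transition other than a sender reads two tokens from $F_1$. Every transition puts two tokens in $F_2$, and every transition other than $\rho$ takes two from it.

6. *The transition $J$.* There are two *conflict* places with one token each. The first token is taken by $J$ or $A$, and the second by $J$ or $B$. The transition $J$ puts $L$ extra tokens in every place except the lock, the two alternation places and the conflict places.

To define $L$, let
$$\mathcal R=\{h\in\mathbb N^T:\Delta_p(h)\ge0\text{ for every place }p\text{ of }N_0^0\}.$$
The conflict places force $h(J)=h(A)=h(B)=0$, so $\mathcal R$ does not depend on $L$. Nor does it depend on $c$. By Gordan's lemma, the monoid $\mathcal R$ has a finite generating set $H$, which we take to include the unit vectors $\kappa_j$.

For $h\in H$ we have $h(y)=h(\rho)$. Choose a word $w_h$ with letter counts $h$ in which $y$ and $\rho$ alternate, starting with $y$. Let $L$ exceed the total number of tokens taken by any $w_h$. Then every word in $Jw_h^*$ is a firing sequence.

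**The behavior.** In every execution the main events form a chain, and the side events form a chain $y_1\rho_1y_2\rho_2\cdots$. An execution containing $A$ or $B$ does not contain $J$.

**Lemma 3.1.** *An order without $J$ is an execution of $N_i^a$ if and only if it consists of two such chains and the following hold:*

- **(E1)** *the main chain can be fired on the control and counter places;*
- **(E2)** *$\rho_j<s_{j+2}$ whenever $s_{j+2}$ occurs, and $t_j<\rho_{j+1}$ whenever $\rho_{j+1}$ occurs.*

Executions thus do not depend on $i$, and we call them *executions at $a$*. A *false test* is a zero test performed on a positive counter.

A *message* is an edge from a sender to a $\rho$-event. We write $e_j$ for the message leaving $s_j$, if there is one. A message $(s_j,\rho_{j'})$ *spans* a main event $u$ if $s_j<u$ and $y_{j'}\not<u$.

**Lemma 3.2.** *Let a $c$-partial-order without $J$ be an execution at $a$. It belongs to $\mathcal P(N_i^a,c)$ if and only if each message can be given the left or right color of its source so that the following hold:*

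- **(M1)** *if $e_{j-1}$ and $e_j$ both have color $f_j$ and both span $t_j$, then $t_j$ is a false test;*
- **(M2)** *no message of color $Q$ spans a $\kappa$-event;*
- **(M3)** *if a message of color $X_i$ spans $A$, then $\kappa_i$ occurs more than $a_i$ times.*

An execution is *faithful with input $m$* if it contains $A$, has no false test, has no $\kappa$-event after $s_1$, and has $m_j$ occurrences of $\kappa_j$ for each $j$. In that case $m\in W$, and the main chain from $s_1$ onward is determined by $m$. Moreover, the order is an execution at $a$ exactly when $a\le m$.

**Lemma 3.3.** *Let $1\le i\le k$.*

1. *Every $c$-partial-order without $J$ that is an execution at $a$ and has a false test belongs to $\mathcal P(N_0^a,c)$.*
2. *We have $\mathcal P(N_0^a,c)\subseteq\mathcal P(N_i^a,c)$, and every order in the difference is faithful.*
3. *Every faithful $c$-partial-order with input $m\ge a+1$ belongs to $\mathcal P(N_i^a,c)$.*
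4. *For each $m\in W$ there is a faithful $4$-partial-order $\ell_m$ with input $m$ such that $\ell_m\notin\mathcal P(N_i^a,c)$ whenever $a_i=m_i$.*

**Lemma 3.4.** *There is a constant $c_0$, independent of $c$ and $a$, such that every execution at $a$ is a $c_0$-partial-order.*

## 4 Specifications and the Nets That Contain Them

Let $\mathcal G_a$ consist of the non-faithful members of $\mathcal P(N_0^a,c)$, together with the faithful $c$-partial-orders whose input is at least $a+c$. Its members without $A$ do not depend on $a$. By Lemma 3.3, each $N_i^a$ with $i\ge1$ contains $\mathcal G_a$.

We seek an MSO specification that forces every net containing it to contain all of $\mathcal G_a$. The first step is to sort such nets into finitely many classes, independently of $a$.

**Positions.** Identify $a$ with $\sum_j a_j\kappa_j\in\mathbb N^T$, and let $\pi(D)$ count the labels in $D$. A prefix $D$ of an execution at $a$ is *final* if $A$ occurs in $D\cup S(D)$. Its *position* is
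$$\mathrm{pos}_a(D)=\bigl(\pi(D)-\varepsilon a,\ \pi(S(D))\bigr),$$
where $\varepsilon=1$ for final prefixes and $\varepsilon=0$ otherwise. The position determines $\varepsilon$. We add a vector to a position by adding it to the first component. Let $Z$ be the set of all positions, over all $a$.

**Lemma 4.1.** *There is a finite $V\subseteq Z$ with $Z\subseteq V+\mathcal R$. For each $v\in V$ and each $a$ with sufficiently large entries, one can compute an order $\ell_v^a\in\mathcal P(N_0^a,c)$ having a prefix of position $v$. The chains in $Jw_h^*$ also belong to $\mathcal P(N_0^a,c)$.*

Let $\mathcal B_a$ consist of these orders $\ell_v^a$ and the chains in $Jw_h^*$, for $v\in V$ and $h\in H$.

**Schemes.** Let $N$ be any net containing $\mathcal B_a$, and let $p$ be one of its places. The chains force $\Delta_p(h)\ge0$ for all $h\in\mathcal R$. Define
$$\mathrm{cap}_p(z,S)=\min\{c,\ p_0+\Delta_p(z+\varepsilon a)-p^-(S)\}.$$
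The orders $\ell_v^a$ force this to be nonnegative on $V$. Hence it is nonnegative on $V+\mathcal R$, where it satisfies
$$\mathrm{cap}_p(\zeta+h)=\min\{c,\ \mathrm{cap}_p(\zeta)+\Delta_p(h)\}\qquad(h\in\mathcal R).\tag{1}$$

The *type* of $p$ lists the values of $p^+$ and $p^-$ on $T$, of $\mathrm{cap}_p$ on $V$, and of $\Delta_p$ on $H$, all truncated at $c$. By (1), the type determines $\mathrm{cap}_p$ on $V+\mathcal R$. The *scheme* of $(N,a)$ is the multiset of the types of its places, with multiplicities truncated at $c$. Let $\Sigma$ be the finite set of all schemes that arise, over all $N$ and $a$.

Let a $c$-partial-order $\ell$ be an execution at some $a'$. A scheme *accepts $\ell$ at $a'$* if $\ell$ has a valid coloring by the members of the scheme, with $\mathrm{cap}_p(\mathrm{pos}_{a'}(D))$ in place of the slack. Otherwise it *rejects* $\ell$ at $a'$. Acceptance is decidable. By Lemmas 2.1 and 2.2, the scheme of $(N,a)$ accepts $\ell$ at $a$ exactly when $\ell\in\mathcal P(N,c)$.

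If $\ell$ is faithful with input $m\ge a$, then (1) gives, for each final prefix,
$$\mathrm{cap}_p(\mathrm{pos}_a(D))=\min\Bigl\{c,\ \mathrm{cap}_p(\mathrm{pos}_m(D))+\sum_j(m_j-a_j)\Delta_p(\kappa_j)\Bigr\}.\tag{2}$$
The other capacities do not depend on $a$. So a scheme gives the same verdict on $\ell$ at all $a\le m-c$.

The next lemma moves the rejection of a non-faithful run to larger parameters.

**Lemma 4.2 (Transfer).** *There is a constant $\theta_0$ with the following property. Let all entries of $a$ be at least $\theta_0$. Suppose $\sigma\in\Sigma$ accepts all members of $\mathcal G_a$ without $A$, but rejects at $a$ some non-faithful member of $\mathcal G_a$. Then for every $a'\ge a+1$, it rejects at $a'$ some member of $\mathcal G_{a'}$.*

**Lemma 4.3 (Specifications).** *There are a constant $\theta$ and an algorithm that, given $a$ with all entries at least $\theta$, returns an MSO sentence $\varphi_a$ with the following properties. Write $K_a=\mathcal P(c,T,\varphi_a)$.*

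1. *We have $\mathcal B_a\subseteq K_a\subseteq\mathcal P(N_i^a,c)$ for $1\le i\le k$.*
2. *If $N$ contains $K_a$, then the scheme of $(N,a)$ accepts all of $\mathcal G_{a'}$ at $a'$, for every $a'$ with entries at least $\theta$. In particular, $N$ contains $\mathcal G_a$.*

The algorithm has a finite table built in, which we prove to exist but do not compute. This suffices for a Turing reduction.

## 5 Candidate Nets

The upper bounds rest on two lemmas. In both, $T$ is arbitrary and $c\ge1$.

**Lemma 5.1.** *From $(c,T,\varphi)$ one can compute a finite nonempty list $\mathcal N$ of nets containing $K=\mathcal P(c,T,\varphi)$ with the following property. For every net $N$ containing $K$, some $N'\in\mathcal N$ satisfies $\mathcal P(N',c)\subseteq\mathcal P(N,c)$. One can also compute a net whose set of executions is least among those that include $K$.*

**Lemma 5.2.** *For $c\le3$ and arbitrary nets $N,N'$ over $T$, it is decidable whether $\mathcal P(N,c)\subseteq\mathcal P(N',c)$.*

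We will also use the bounded net $U$ with one place, holding $c^2+c$ tokens, from which every transition reads $c$ tokens. In a $c$-partial-order we have $|S(D)|\le c$, so all capacities of this place are at least $c$. Each constraint involves at most $c$ edges, as shown in the proof of Lemma 2.2. Thus $U$ contains every $c$-partial-order.

## 6 Proofs of the Main Results

The net $N_i^a$ excludes a faithful run whose input satisfies $m_i=a_i$. The following lemma says that no scheme can make such a distinction in every coordinate.

**Lemma 6.1 (Unused Coordinate).** *Let $\sigma\in\Sigma$, and let $m\in W$ have entries at least $c$. There is an index $i$ with the following property. Every faithful $c$-partial-order with input $m$ that $\sigma$ accepts at $m-c$ is also accepted at every $a$ with $a_i=m_i$ and $a_j\le m_j-c$ for $j\ne i$.*

*Proof.* Call an edge of such an order *late* if it jumps over a final prefix. Its target is then a side event above $\rho_{n-2}$. Since $\rho_{n-2}>t_{n-3}$, its source is above $s_{n-3}$.

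At most 23 main events lie above $s_{n-3}$. By (E2), the side events not below $s_{n-3}$ are among the 13 events $y_{n-4},\rho_{n-4},\dots,y_{n+2}$. This has two consequences.

First, an edge that shares a constraint with a late edge ends in one of these 36 events. In-degrees are at most two, so there are at most 72 such edges.

Second, a prefix jumped over by a late edge contains $s_{n-3}$. Its position at $m-c$ is determined by its length on each chain and by which chains meet $S(D)$. So at most $24\cdot14\cdot4=1344$ positions occur in this way, over *all* faithful orders with input $m$.

The *list* of a late edge $(u,v)$ consists of the members $p$ of $\sigma$ with $p^+(u)\ge1$, with $p^-(v)\ge1$, and with positive capacity at $m-c$ on every prefix the edge jumps over. It is determined by the two labels and a set of positions. Hence at most $25\cdot2\cdot2^{1344}$ lists occur.

Say that $p$ *belongs to* $i$ if $\Delta_p(\kappa_i)>0$ and $\Delta_p(\kappa_j)=0$ for all $j\ne i$. Call $i$ *critical* for a list if some member of the list belongs to $i$ and at most 72 members do not. A member belongs to at most one index, so each list has at most 73 critical indices. Since $k>73\cdot50\cdot2^{1344}$, some index $i$ is critical for no list.

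Take a valid coloring at $m-c$. If the color of a late edge belongs to $i$, then its list has at least 73 members that do not. One of them is used by no edge sharing a constraint with it. Recoloring the edge with that member preserves validity. Repeat until no late edge has a color belonging to $i$.

By (2), passing from $m-c$ to $a$ changes only capacities at final prefixes, and only for members belonging to $i$. These capacities remain nonnegative, and no edge uses them. The coloring is therefore valid at $a$. ∎

**Proof of Theorem 1.1.** For each $a$ with entries at least $\theta$, let $\sigma(a)$ be the scheme of $(\Psi(\varphi_a),a)$. It is computable from $\Psi$. By Ramsey's theorem, fix $R$ so that every coloring of the $k$-subsets of an $R$-set with $|\Sigma|$ colors has a homogeneous subset of size $2k$.

For all but finitely many $\nu$, the elements of $I_{\nu,R}$ exceed both $\theta$ and $c^2$. For these $\nu$, use $\Psi$ to find elements
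$$u_1<v_1<u_2<v_2<\dots<u_k<v_k$$
of $I_{\nu,R}$ all of whose increasing $k$-tuples have the same scheme $\sigma$. Let $\delta(\nu)$ be the number of the tuple $m=(v_1,\dots,v_k)$. Thus $\delta$ takes at most $\binom Rk$ values.

Suppose that $\delta(\nu)=\Phi_\nu(\nu)$, so that $m\in W$. Let $i$ be given by Lemma 6.1 for $\sigma$ and $m$, and put
$$a=(u_1,\dots,u_{i-1},v_i,u_{i+1},\dots,u_k),\qquad N=\Psi(\varphi_a).$$
The scheme of $(N,a)$ is $\sigma$. Distinct squares above $c^2$ differ by more than $c$, so $\theta\le u_j\le m_j-c$ for all $j$.

By Lemma 4.3, $N$ contains $\mathcal G_a$, and $\sigma$ accepts at $m-c$ every faithful $c$-partial-order with input $m$. By Lemma 6.1, $N$ contains all these faithful orders as well.

Now consider any $\ell\in\mathcal P(N_i^a,c)$. There are three cases.

- If $\ell$ is not faithful, then $\ell\in\mathcal G_a$ by Lemma 3.3(2).
- If $\ell$ is faithful with input $m'\ne m$, then $m'\ge a$ and $m'$ comes from a different set $I_{\nu',R'}$. Each entry of $m'$ is thus a square larger than the corresponding entry of $a$. So $m'\ge a+c$, and again $\ell\in\mathcal G_a$.
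- Otherwise $\ell$ is faithful with input $m$.

In every case $\ell\in\mathcal P(N,c)$. By Lemma 3.3(4), the order $\ell_m$ belongs to $\mathcal P(N,c)$ but not to $\mathcal P(N_i^a,c)$. Therefore
$$K_a\subseteq\mathcal P(N_i^a,c)\subsetneq\mathcal P(N,c),\tag{3}$$
contradicting minimality. After suitable values are supplied for the finitely many omitted $\nu$, the function $\delta$ satisfies the hypothesis of (P1). Hence $\Psi$ has PA degree.

The derivation of (3) used only that each net returned by $\Psi$ contains its specification. For $c\ge c_0$, Lemma 3.4 shows that $\mathcal P(N_i^a,c)$ is the entire set of causal orders of $N_i^a$. So (3) also contradicts minimality with respect to entire sets of causal orders. ∎

**Proof of Theorem 1.2.** By Lemma 5.1, a member of $\mathcal N$ whose behavior is minimal within $\mathcal N$ is $c$-minimal. This proves existence.

Write $N\le_tN'$ if every order in $\mathcal P(N,c)$ with at most $t$ events lies in $\mathcal P(N',c)$. These are decidable preorders on $\mathcal N$, and they decrease with $t$. Choose a minimal equivalence class $\mathcal M_0$ of $\le_0$. Given $\mathcal M_t$, choose a class $\mathcal M_{t+1}$ of $\le_{t+1}$ that is minimal within $\mathcal M_t$. It is minimal within $\mathcal N$ too, since any net below it is $\le_t$-below $\mathcal M_t$ and hence lies in $\mathcal M_t$.

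This gives a computable decreasing sequence of finite nonempty sets. Its intersection consists of $c$-minimal nets, because on $\mathcal N$ the relation $\le_t$ eventually equals inclusion of behaviors.

Enumerate all inputs $(c,T,\varphi)$. Form the tree whose nodes at depth $t$ choose a member of $\mathcal M_t$ for each of the first $t$ inputs. It is infinite and computable, with computably bounded branching. Every infinite path solves all inputs, and (P2) applies. ∎

**Proof of Theorem 1.3.** For $c\le3$, compute $\mathcal N$ and use Lemma 5.2 to select a minimal member. For executions, use the last assertion of Lemma 5.1. ∎

**Proof of Corollary 1.4.** Take $T$ from Theorem 1.1, the input net $U$, and a tautology $\psi$. Both problems then ask exactly for a $c$-minimal net for $\mathcal P(c,T,\varphi)$. ∎

## 7 Conclusion

The synthesis theorem of [7] extends to arbitrary $p/t$-nets under the execution semantics, and under the causal semantics for up to three covering paths. From four paths on, minimal nets still exist and can be found within a computable finite list. Selecting one requires exactly the power of a complete extension of Peano arithmetic. The lower bound uses unbounded nets as competitors, and makes no claim about minimality among bounded nets. Our set of transitions is very large, and we do not know how small it can be.

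## Appendix: Proofs of Auxiliary Results

**Proof of Lemma 2.1.** An order is an execution exactly when the consumed tokens can be matched injectively with tokens that are initial or produced strictly earlier. It is the causal order of the resulting process exactly when every edge carries a token directly from its source to its target.

Given a coloring, reserve on each edge one token of its color. The first two constraints say that this is possible. We apply Hall's theorem to the remaining tokens of a place $p$.

Events of $D\cup S(D)$ can use only initial tokens and tokens produced in $D$. Every edge entering $D\cup S(D)$ starts in $D$. So the remaining supply from these sources, minus the remaining demand of $D\cup S(D)$, equals $\mathrm{sl}_p(D)$ minus the number of jumping edges of color $p$. The third constraint is therefore necessary.

Conversely, let $Y$ be a nonempty set of events, and let $D$ be the set of events strictly below some member of $Y$. Then $Y\subseteq D\cup S(D)$ and $D$ is reduced. The tokens available to $Y$ are exactly the initial ones and the unreserved ones produced in $D$. The constraint at $D$ thus implies Hall's condition for $Y$.

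The same argument without reservations proves the assertion on executions. ∎

**Proof of Lemma 2.2.** The edges in any one constraint all leave a common prefix, and a path leaves a prefix at most once. So a constraint involves at most one edge of each covering path, and at most $c$ edges in total. This proves the first assertion.

For the second, number the $c$ retained places. Recolor each edge whose color lies in the family by the number of the first covering path through it. Each retained place is then used at most once in each constraint, and only where its capacity is positive. ∎

**Proof of Lemma 3.1.** By Lemma 2.1, the control and counter places impose exactly the two chains and (E1). The window places impose exactly (E2). The conflict places add nothing, since $A$ and $B$ occur at most once. The free places have slack at least $c$.

A color place has slack
$$3+\xi-(\text{number of its tokens read by }S(D)),\tag{4}$$
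where $\xi$ is the slack of the tracked counter, or zero if there is none. At most three tokens are read, so this is nonnegative. ∎

**Proof of Lemma 3.2.** Every event has at most two incoming and two outgoing edges. So all edges other than messages can be colored by free places: use $F_1$ if the target is a $\rho$-event, and $F_2$ otherwise.

The only places that a sender feeds and $\rho$ consumes from are the sender's left and right colors. Each event is incident with at most one message. It remains to examine the third constraint for messages.

Since $s_j<t_j<\rho_{j+1}$, the target of $e_j$ is some $\rho_{j'}$ with $j'\le j$. Thus, if $e_j$ jumps over $D$, then $s_j\in D$ and $s_{j+2}\notin D\cup S(D)$. Consequently:

- at most two messages jump over $D$;
- at most one does if $S(D)$ contains a sender;
- only $e_{j-1}$ and $e_j$ can do so if $S(D)$ contains $t_j$.

The source of a message $(s_j,\rho_{j'})$ is the last main event below its target. So the message jumps over $D$ exactly when $s_j\in D$ and $y_{j'}\notin D$. In that case $S(D)$ contains a side event, and the message spans any main event in $S(D)$. Conversely, every message spanning $u$ jumps over the prefix of events strictly below $u$.

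By (4), the slack of a color at such a prefix is at least two, unless a main event $u\in S(D)$ reads that color. If $u$ is a sender, the slack is at least one, which suffices. Three cases remain.

- If $u=t_j$ and the color is $f_j$, the slack is at least two for a false test and is one otherwise.
- If $u$ is a $\kappa$-event and the color is $Q$, the slack is zero.
- If $u=A$ and the color is $X_i$, the slack is the number of $\kappa_i$-events minus $a_i$.

These cases give (M1), (M2) and (M3). ∎

**Proof of Lemma 3.3.** (1) Let $t_j$ be a false test. Give messages of index below $j$ their right color, and all others their left color. The premise of (M1) can hold only at $t_j$. Only $e_n$ can receive $Q$, and it spans no $\kappa$-event.

(2) Orders without $B$ are treated alike by the two nets. Orders with $B$ have no $J$, so the inclusion follows from Lemma 3.2.

An order in the difference has no false test, by (1), and its coloring gives $e_n$ the color $X_i$. Recoloring $e_n$ with $Q$ must violate a condition, which can only be (M1) at $t_n=A$. So $A$ occurs, and $e_{n-1}$ has color $Q$ and spans $A$. It then spans every main event between $s_{n-1}$ and $A$. By (M2), none of these is a $\kappa$-event. The order is faithful.

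(3) Give every message its right color.

(4) Take a faithful main chain with input $m$, and the side chain $y_1\rho_1\cdots y_n\rho_n$. Add the relations $s_j<\rho_j$ and $\rho_j<s_{j+2}$. This defines an order $\ell_m$ satisfying (E2). Its generating graph is covered by the two chains and the two paths $s_1\rho_1s_3\rho_3\cdots$ and $s_2\rho_2s_4\rho_4\cdots$. Replacing any transitive arc by a path shows that $\ell_m$ is a $4$-partial-order.

Each $(s_j,\rho_j)$ is a message. The side events below $t_j$ have index at most $j-2$, so both $e_{j-1}$ and $e_j$ span $t_j$. The message $e_1$ must take its right color. By (M1) and induction, so must every message. Thus $e_n$ has color $X_i$, which violates (M3) when $a_i=m_i$. ∎

**Proof of Lemma 3.4.** Number the senders and side events along their chains, also in executions containing $J$. The transition $J$ occurs at most once and adds a fixed number of tokens. States of $\mathcal C$ left by a letter $t_j$ are entered only by senders. So in any prefix, the $t$-events outnumber the senders by at most a constant.

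The window places now give a constant $\lambda$ such that $\rho_j<s_{j+\lambda}$ and $s_j<\rho_{j+\lambda}$, whenever the larger event occurs.

Assign an edge between the two chains to round $j$ if its side end is $y_j$ or $\rho_j$. Each round has at most four edges. Suppose $e$ is in round $j$ and $e'$ is in a round at least $j+2\lambda+1$. Then $s_{j+\lambda}$ lies between their side ends. Since both are Hasse edges, $e$ ends at or below $s_{j+\lambda}$, and $e'$ starts at or above it.

Grouping rounds modulo $2\lambda+1$, we cover these edges by $4(2\lambda+1)$ paths. Two further paths cover the chains. ∎

**Proof of Lemma 4.1.** The net $N_0^a$ differs from $N_0^0$ only in that $A$ takes an extra $\Delta_p(a)$ tokens from each place $p$. Hence every $(z,S)\in Z$ satisfies $p_0+\Delta_p(z)\ge0$ for all places $p$ of $N_0^0$. We also have $z\ge0$, using the counters $x'_j$ when the position is final.

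There are finitely many values of $S$. For each, apply Dickson's lemma to the vectors $(z,(p_0+\Delta_p(z))_p)$, and put the positions giving minimal vectors in $V$. Comparable vectors have first components differing by an element of $\mathcal R$. So $Z\subseteq V+\mathcal R$.

For $v\in V$, fix a prefix $D$ of an execution at some $a_v$ with position $v$. Arrange $D$ in a linear extension and place the antichain $S(D)$ above it. If $D$ is final and $a\ge a_v$, prepend a chain of $\kappa$-events with counts $a-a_v$. The result $\ell_v^a$ is an execution at $a$, is covered by two paths, and has a prefix of position $v$.

No edge jumps over any prefix in $\ell_v^a$, or in a chain. So in these orders we obtain a valid coloring by giving each message a color of its source, and each other edge a free place. ∎

**Proof of Lemma 4.2.** Let $\ell$ be the rejected order, which must contain $A$. Put $d=a'-a$. We choose an event $u$ according to two cases.

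*Case 1: some $\kappa$-event follows $s_1$.* Let $u$ be the last one.

*Case 2: none does.* Then $\ell$ has a false test. By (E2), only the seven side events $y_{n-2},\rho_{n-2},\dots,y_{n+1}$ can share an edge with a $g$-event. There are at most 14 such edges. So, among the 15 pairs $(g_j,g_{j+1})$, there is one that forms both the only edge leaving $g_j$ and the only edge entering $g_{j+1}$. Let $u=g_j$.

In both cases, form $\ell'$ by replacing $u$ with a chain consisting of $u$ followed by new $\kappa$-events with counts $d$. The new events compare with the other old events as $u$ does. In Case 1, let the last new event have the label of $u$, which is possible since $d\ge1$.

The order $\ell'$ is a $c$-partial-order and a non-faithful execution at $a'$. It belongs to $\mathcal P(N_0^{a'},c)$. In Case 1 the old message colors still work, since a message spans a new event exactly when it spans $u$. In Case 2, use Lemma 3.3(1). Thus $\ell'\in\mathcal G_{a'}$.

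Suppose $\sigma$ accepts $\ell'$ at $a'$. We derive a valid coloring of $\ell$ at $a$, which is a contradiction.

The edges of $\ell$ correspond to the edges of $\ell'$ outside the inserted chain, and we copy their colors. The labels of their ends agree, except for $(g_j,g_{j+1})$ in Case 2. That edge never jumps and shares no constraint with another edge. So it only needs a color fed by $g_j$ and consumed by $g_{j+1}$. Such a color exists: the restriction of $\ell$ to the events at or below $g_{j+1}$ has a false test and no $A$, so $\sigma$ accepts it.

It remains to compare capacities at prefixes. For a prefix $D$ of $\ell$, let $D'$ be $D$ together with the new events if $u\in D$, and let $D'=D$ otherwise. Corresponding edges jump over $D$ and $D'$. If $u\notin D$, or if $D$ is final, then $\mathrm{pos}_{a'}(D')=\mathrm{pos}_a(D)$.

In the remaining case, $\mathrm{pos}_{a'}(D')=\mathrm{pos}_a(D)+d$. Write $\mathrm{pos}_a(D)=v+h$ with $v\in V$ and $h\in\mathcal R$.

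The places of $N_0^0$ whose marking is changed by $\kappa_j$ are $x_j$, $x'_j$ and the places tracking them. Each gains one token from $\kappa_j$ and none from the other $\kappa$-transitions. Each holds at least $a_j$ tokens after $D$, because its marking does not change between $u$ and $A$. As $V$ is finite, a large enough $\theta_0$ ensures that $h$ adds at least $c$ tokens to each of them. For $x'_j$ this says $h(\kappa_j)\ge c$. Hence
$$h-c(\kappa_1+\dots+\kappa_k)\in\mathcal R.$$

Now let $p$ be a member of $\sigma$. If $\Delta_p(\kappa_j)>0$ for some $j$, then by (1) its capacity at $v+h$ is already $c$. Otherwise $\Delta_p(d)=0$. Either way, its capacities at $v+h$ and $v+h+d$ agree. The copied coloring is therefore valid. ∎

**Proof of Lemma 4.3.** Call $\sigma\in\Sigma$ *deficient* if there are vectors $a$, with arbitrarily large least entry, at which it rejects a member of $\mathcal G_a$. We claim that a deficient scheme does so at *every* $a$ with sufficiently large entries.

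This is immediate if it rejects a member without $A$. Otherwise, suppose it rejects a non-faithful member at some $a$ with entries at least $\theta_0$. Then the claim follows from Lemma 4.2. In the remaining case it rejects faithful members whose inputs $m$ have arbitrarily large least entry. By (2), each of these is rejected at every $a\le m-c$. This proves the claim.

Since $\Sigma$ is finite, there is one threshold $\theta$ such that, whenever all entries of $a$ are at least $\theta$:

- the set $\mathcal B_a$ is defined;
- every deficient scheme rejects at $a$ some member of $\mathcal G_a$;
- every other scheme accepts at $a$ all of $\mathcal G_a$.

Build into the algorithm the list of deficient schemes and the finite data of Lemma 4.1. Given $a$, it searches the decidable set $\mathcal G_a$ for one order rejected by each deficient scheme. Let $K_a$ consist of these orders together with $\mathcal B_a$.

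The set $K_a$ is a finite set of orders together with finitely many regular sets of chains. So it is effectively MSO-definable. Assertion (1) follows from Lemmas 3.3 and 4.1. If $N$ contains $K_a$, then the scheme of $(N,a)$ cannot be deficient, which gives assertion (2). ∎

**Proof of Lemma 5.1.** We use the following result of [7, Section 6]. Hasse diagrams of $c$-partial-orders are encoded by words over a finite alphabet of *slices*, with one event per letter. The words encoding members of $\mathcal P(c,T,\varphi)$ form an effectively regular language. Letters may carry finite additional information, such as edge colors or membership in a prefix.

Call a place *feasible* if its slack is nonnegative at every prefix of every member of $K$. Take a finite automaton, without useless states, for the encodings of members of $K$ with a prefix $D$ and the set $S(D)$ marked. The slack is $p_0$ plus a sum of letter weights, each linear in $(p^+,p^-)$.

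Thus $p$ is feasible exactly when every simple cycle has nonnegative weight and every simple accepting path has weight at least $-p_0$. This is a finite homogeneous system of linear inequalities. Its solutions in nonnegative integers form a monoid with a computable finite set of generators $q_j$ [14].

The net consisting of the $q_j$ has the least set of executions including $K$. Indeed, nonnegative slack for all generators implies nonnegative slack for all feasible places. Every transition has input and output places in this net, since the place of $U$ is feasible.

Now let $N$ contain $K$. Replace each of its places $p=\sum_j\lambda_jq_j$ by the place
$$p'=\sum_j\min(\lambda_j,c)\,q_j,$$
together with one copy of $q_j$ for each $j$ with $\lambda_j>c$. Call the result $N'$.

On members of $K$, each capacity of $p'$ either equals that of $p$ or is at least $c$. So $N'$ contains $K$. On a causal order of $N'$, the added places $q_j$ have nonnegative slack. Each capacity of $p$ is then at least the sum of the capacities of its replacements. Merging their colors gives $\mathcal P(N',c)\subseteq\mathcal P(N,c)$.

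By Lemma 2.2 we may keep at most $c$ copies of each place. So $N'$ can be taken from a computable finite list of nets with feasible places. The list includes a net containing $K$, because $U$ contains $K$.

It remains to decide which listed nets contain $K$. For a feasible place, the automaton has no negative cycle. Adjusting its weights by shortest distances from the initial state makes them nonnegative. So a finite automaton can compute the slack truncated at $c$.

Violation of a constraint by a marked coloring at a marked prefix is therefore a regular property of encodings of members of $K$. Project away the prefix, complement, and project away the coloring. This yields an automaton for the encodings of $K\cap\mathcal P(N',c)$, which we compare with the automaton for $K$. ∎

**Proof of Lemma 5.2.** We first show that non-membership in $\mathcal P(N',c)$ has witnesses of bounded size.

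Suppose $(u,v)$ jumps over a reduced prefix $D$. Then $u<x$ and $x'<v$ for some $x,x'\in S(D)$. We have $x\ne x'$, since $(u,v)$ is a Hasse edge. Covering paths through $x$ and $x'$ are distinct, and contain no edge jumping over $D$. So at most $c-2\le1$ edges jump over $D$.

By Lemma 2.1, for an execution the third constraint therefore reduces to the following rule: an edge may not have color $p$ if it jumps over a prefix where $p$ has slack zero.

Call two edges adjacent if they have the same source or the same target. We claim that each connected component has at most three edges. Otherwise take four edges forming a connected set. Two of them, $(u,v)$ and $(u',v')$, lie on one covering path, say with $v\le u'$. They are not adjacent, and a shortest connection between them has one or two intermediate edges.

- One intermediate edge would be $(u,v')$ or $(u',v)$. These contradict $u<v<v'$ and $v\le u'$, respectively.
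- Two intermediate edges would be $(u,w),(u',w)$ or $(w,v),(w,v')$. These contradict $u<u'<w$ and $w<v<v'$, respectively.

This proves the claim. Non-membership is thus witnessed in one of two ways. Either some prefix has negative slack, or some component of at most three edges cannot be colored. In the second case we mark one prefix of slack zero for each forbidden pair of an edge and a place. Each kind of witness consists of boundedly many marks, subject to a regular condition and to linear conditions on letter counts.

Next, a vector addition system with states recognizes the encodings of members of $\mathcal P(N,c)$. It guesses a path cover and a color for each edge, and keeps the reserved tokens in its finite control. For each place it has one counter for initial tokens and one counter for each path. At an event, it consumes unreserved tokens from the initial counter or from counters of paths through that event. It then distributes the unreserved produced tokens among those paths, and may move tokens between them.

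A token can pass in this way from $u$ to a later event $v$ exactly when $u<v$. So the system realizes exactly the matchings in the proof of Lemma 2.1.

Let this system also guess a witness of non-membership in $\mathcal P(N',c)$. It accumulates the two sides of each linear condition in additional counters, and compares them at the end by simultaneous decrements. Non-inclusion thereby reduces to reachability in a vector addition system with states, which is decidable [13]. ∎
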